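# THE ADAPTIVE BOOTSTRAP SAMPLE SIZE NEAR A NONREGULAR POINT

Claude

*Autonomous unpublished manuscript*

The rule of Bickel, Götze and van Zwet selects the bootstrap sample size $m$ by minimizing the distance between the bootstrap distributions for $m$ and $m/2$. We determine what this choice does to the error probability uniformly in the underlying distribution, when all candidates for $m$ tend to infinity. Let the parameter be a convex piecewise linear function, without flat pieces, of a vector whose estimator and bootstrap are uniformly asymptotically normal. In models containing contiguous shifts, the rule attains the smallest asymptotic size possible for pointwise consistent critical values. For symmetric intervals for the largest of $k\ge2$ uncorrelated means with equal variances, this is the nominal level, although every deterministic choice of $m$ undercovers. For subsampling tests with $m=o(n/\log n)$, under an identifiability condition, the rule removes the intermediate regimes from the size formula of Andrews and Guggenberger. For the larger of two means with skewed nonlattice errors, it returns to $m$ of order $n$ when the squared $t$-statistic passes $\log n-5\log\log n+O_P(1)$, which to first order is Schwarz's criterion.

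*Keywords and phrases:* $m$ out of $n$ bootstrap, subsampling, asymptotic size, uniformity, model selection.

*AMS subject classifications:* 62G09, 62F40, 62E20.

## 1. Introduction

In this paper we study the adaptive choice of the bootstrap sample size when the distribution of the data is close to, but not at, a point where the ordinary bootstrap fails.

Let $X_1,\dots,X_n$ be i.i.d. with distribution $P\in\mathcal P$, and let $T_n$ be a statistic with distribution function (d.f.) $L_n(P)$. Write $\widehat L_m$ for the d.f. obtained by resampling $m$ of the $n$ observations, with or without replacement; see Politis and Romano (1994) and Bickel, Götze and van Zwet (1997). With $d$ the Kolmogorov distance, put

$$\widehat\Delta_m=d(\widehat L_m,\widehat L_{m/2}),\qquad m^*=\operatorname*{argmin}_{m\in M_n}\widehat\Delta_m .\tag{1.1}$$

Götze and Račkauskas (2001) analyzed this proposal of Bickel, Götze and van Zwet. Under expansion assumptions they proved that $\widehat\Delta_m$ is stochastically of the order of the true error for $m=o(n)$. Bickel and Sakov (2008) gave conditions for the consistency and rate optimality of a version on a geometric grid. Both papers keep $P$ fixed.

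A fixed $P$ can give a misleading picture in nonregular problems. Andrews and Guggenberger (2010) computed the asymptotic size, that is, the limit of the largest error probability over $\mathcal P$, for deterministic $m=o(n)$. It often exceeds the nominal level. Romano and Shaikh (2012) gave a necessary and sufficient condition for subsampling with deterministic $m$ to be uniformly valid at all levels.

The excess has two sources. First, $P$ may be so close to the nonregular set that $n$ observations cannot tell the difference. Pointwise consistent methods cannot avoid this *local* effect. Second, $P$ may be far from that set on the scale of $n$ observations, but at a finite positive distance on the scale of $m$ observations. This *intermediate* effect is created by the choice of $m$.

We ask what the asymptotic size is when $m=m^*$. One might expect a random $m$ to make matters worse. We show that, under the conditions of Sections 2 and 3, the rule removes the intermediate effect and leaves exactly the local one.

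**Example 1.1.** Let $X_i\in R^2$ have mean $\mu$ and identity covariance, and let $T_n=n^{1/2}(\max_j\overline X_j-\max_j\mu_j)$. Consider the symmetric interval for $\max_j\mu_j$ based on the bootstrap $(1-\alpha)$-quantile of $|T_m^*|$. If the means differ by $y/\sqrt m$, then $T_m^*$ is for $m=o(n)$ approximately distributed as $\max(Z_1,Z_2-y)$, with independent standard normal $Z_j$. Let $c(y)$ be the $(1-\alpha)$-quantile of the absolute value of this variable. Then

$$c(0)=c(\infty)=\Phi^{-1}(1-\alpha/2),\qquad c(y)<c(\infty)\quad\text{for }0<y<\infty. \tag{1.2}$$

A gap $y/\sqrt m$ is infinite on the scale $n^{-1/2}$. So the correct quantile is $c(\infty)$, while the bootstrap returns $c(y)$. For $\alpha=0.05$ the error probability exceeds $0.076$ for a suitable $y$, and every deterministic $m=o(n)$ meets such a gap somewhere in the model.

The rule (1.1) does not stop at such an $m$, because $\widehat L_m$ and $\widehat L_{m/2}$ correspond to the different gaps $y$ and $y/\sqrt2$. It selects only sample sizes at which the gap looks like $0$ or like $\infty$. Its asymptotic size is exactly $0.05$.

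Explicit pretests are the established way of deciding whether such gaps are zero. Andrews and Soares (2010) use the threshold $(\log n)^{1/2}$ for moment inequalities and prove uniform validity. Chakraborty, Laber and Zhao (2013) choose $m$ from pretests, and Qian, Chakraborty, Maiti and Cheung (2019) add a pretest to the Bickel–Sakov rule. These methods need a description of the nonregular set and a threshold. The rule (1.1) is given neither, and Theorem 3.4 identifies, in one problem, the threshold that it generates by itself.

Section 2 treats general test statistics and sampling without replacement. Section 3 treats piecewise linear functionals and sampling with replacement, with $m$ allowed to be as large as $n$. The proofs are in Section 4.

Throughout, $0<\alpha<1$. The set $M_n$ consists of even integers not exceeding $n$. We assume that $\min M_n\to\infty$ and that the number of intervals $[2^i,2^{i+1})$ meeting $M_n$ tends to infinity. This includes geometric grids, as well as all even $m$ above a slowly growing bound. Ties in (1.1) are broken in any measurable way. Sequences indexed by $n$ may run along subsequences. For $y\in[0,\infty]^p$, the vector $y^\circ$ is obtained by replacing the finite coordinates of $y$ by $0$.

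## 2. Resampling without replacement

Let $T_n$ be a real test statistic, symmetric in the observations, and let $\mathcal P$ be the null hypothesis. Here $\widehat L_m$ is the empirical d.f. of $T_m$ over all $\binom nm$ subsamples, and $\widehat c_n$ is the $(1-\alpha)$-quantile of $\widehat L_{m^*}$. The first assumption is a version of the setting of Andrews and Guggenberger (2010). The coordinates of $\gamma$ measure the distance from nonregularity, and $\eta$ collects the other nuisance parameters.

**Assumption (A).** There are $r>0$, a compact metric space $E$ and maps $\gamma:\mathcal P\to[0,\infty)^p$ and $\eta:\mathcal P\to E$ whose joint range contains $[0,1]^p\times E$. For $(y,e)\in[0,\infty]^p\times E$ there are continuous d.f.s $L(y,e)$, with unique $(1-\alpha)$-quantiles $c(y,e)$, such that $L_{n_i}(P_i)\to L(y,e)$ weakly whenever

$$n_i\to\infty,\qquad n_i^r\gamma(P_i)\to y,\qquad \eta(P_i)\to e .$$

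**Assumption (B).** If $L(y,e)=L(2^{-r}y,e)$, then $L(y,e)=L(y^\circ,e)$.

Assumption (B) holds, for instance, if each map $s\mapsto L(sy,e)$, $0\le s<\infty$, is constant or one-to-one (with $0\cdot\infty=\infty$). Define

$$G=\{(g,h)\in[0,\infty]^{p}\times[0,\infty]^p:\ g_j=0\text{ or }h_j=\infty\text{ for each }j\},$$

$$G^\circ=\{(g,h)\in G:\ g\in\{0,\infty\}^p\},$$

and for $H\subset G$ put

$$\alpha(H)=\sup_{(g,h)\in H,\ e\in E}\big[1-L\big(h,e;\,c(g,e)\big)\big].$$

In this notation, the formula of Andrews and Guggenberger gives the asymptotic size $\alpha(G)$ for deterministic $m\to\infty$ with $m/n\to0$.

**THEOREM 2.1.** *Assume (A), (B) and $\max M_n=o(n/\log n)$. Then*

$$\sup_{P\in\mathcal P}P(T_n>\widehat c_n)\longrightarrow\alpha(G^\circ).$$

*If $m^*$ is replaced by any other data-dependent element of $M_n$, the lower limit of the left side is at least $\alpha(G^\circ)$.*

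Since $G^\circ\subset G$, the rule is never worse than a deterministic choice. It can be strictly better.

**Example 2.1.** In Example 1.1, with uniformly bounded third central moments, test $\max_j\mu_j=0$ by means of $n^{1/2}|\max_j\overline X_j|$. Assumption (A) holds with $\gamma=|\mu_1-\mu_2|$, $r=1/2$ and

$$L(y;x)=\Phi(x)\Phi(x+y)-\Phi(-x)\Phi(y-x),\qquad x\ge0 .$$

For finite $y$ we have $1-L(y;x)-\Phi(-x)\sim\Phi(-x-y)$ as $x\to\infty$. Hence $L(y)$ determines $y$ in $[0,\infty)$, and (B) holds. By (1.2), which is proved in Section 4, $\alpha(G^\circ)=\alpha<\alpha(G)$ for every $\alpha$. Thus the necessary condition of Romano and Shaikh (2012, Theorem 2.3) does not extend to data-dependent $m$.

## 3. Resampling with replacement

Let $\mu=\mu(P)\in R^k$ have the estimator $\widehat\mu_n$, with bootstrap version $\widehat\mu_m^*$. Let $\varphi:R^k\to R^{k'}$ be continuous and piecewise linear, with finitely many affine pieces. Put

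$$T_n=n^{1/2}\big(\varphi(\widehat\mu_n)-\varphi(\mu)\big),\qquad T_m^*=m^{1/2}\big(\varphi(\widehat\mu_m^*)-\varphi(\widehat\mu_n)\big),$$

and let $\widehat L_m$ be the conditional d.f. of $T_m^*$. A function $\rho:R^{k'}\to R$ and a critical value $c_n$ define a confidence set through $\rho(T_n)\le c_n$. Its largest error probability is

$$s_n(c_n)=\sup_{P\in\mathcal P}P\big(\rho(T_n)>c_n\big).$$

Let $\widehat c_n$ be the conditional $(1-\alpha)$-quantile of $\rho(T^*_{m^*})$. Let $\mathcal S$ be a compact set of positive definite matrices, let $\Sigma:\mathcal P\to\mathcal S$, and write $d_{BL}$ for the bounded Lipschitz distance.

**Assumption (N).** Whenever $P_n\in\mathcal P$ and $\Sigma(P_n)\to\Sigma$, the law of $n^{1/2}(\widehat\mu_n-\mu(P_n))$ under $P_n$ tends to $N(0,\Sigma)$. Moreover, the conditional laws $N_m$ of $m^{1/2}(\widehat\mu^*_m-\widehat\mu_n)$ satisfy

$$\max_{\min M_n/2\le m\le n}d_{BL}\big(N_m,N(0,\Sigma)\big)\to0\quad\text{in probability}.$$

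**Assumption (R).** For all $\mu,u\in R^k$ and $\Sigma\in\mathcal S$ there are $P,P_n\in\mathcal P$ with parameters $(\mu,\Sigma)$ and $(\mu+n^{-1/2}u,\Sigma)$ such that $P_n^n$ is contiguous to $P^n$.

**Assumption (F).** No coordinate of $\varphi$ is constant on an open set. The function $\rho$ is continuous, and the level sets of $z\mapsto\rho(Az+b)$ are Lebesgue null for every vector $b$ and every matrix $A$ without zero rows.

The condition on $\rho$ holds for $\pm t$ when $k'=1$, and for the Euclidean and maximum norms.

**Example 3.1.** Let $\widehat\mu_n=\overline X_n$. Let $\mathcal P$ consist of all laws with covariance in $\mathcal S$ and $E|X_1-\mu|^3\le K_0$, where $K_0$ is large enough to admit the normal laws. These give (R). Lindeberg's inequality compares $N_m$ with the normal law having the sample covariance. On a smooth test function the error is at most $Cm^{-1/2}n^{-1}\sum_i|X_i-\overline X_n|^3$. Together with the central limit theorem and the law of large numbers, this gives (N).

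Let $\varphi'_\mu$ be the directional derivative of $\varphi$ at $\mu$, and let $Z\sim N(0,\Sigma)$. Write $c(\mu,\Sigma)$ for the $(1-\alpha)$-quantile of $\rho(\varphi'_\mu(Z))$. We call critical values $c_n$ *pointwise consistent* if $c_n\to c(\mu(P),\Sigma(P))$ in probability for every $P\in\mathcal P$. The *local size* is

$$\alpha_{\rm loc}=\sup_{\mu,u,\Sigma}\ P\Big(\rho\big(\varphi'_\mu(Z+u)-\varphi'_\mu(u)\big)>c(\mu,\Sigma)\Big)\ \ge\ \alpha .$$

Local limits of this kind were studied by Dümbgen (1993) and Fang and Santos (2019). For general $\varphi$ we shall use the variant

$$\widehat W_m=\max_{m/2\le l\le m}d(\widehat L_m,\widehat L_l)\tag{3.1}$$

of $\widehat\Delta_m$, which resembles the volatility index of Politis, Romano and Wolf (1999).

**THEOREM 3.1.** *Assume (N), (R) and (F). Suppose either that each coordinate of $\varphi$ is convex or concave and $m^*$ is given by (1.1), or that $m^*$ minimizes (3.1) over $M_n$. Then:*

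*(i) $\widehat c_n$ is pointwise consistent;*

*(ii) $s_n(\widehat c_n)\to\alpha_{\rm loc}$;*

*(iii) all pointwise consistent critical values satisfy $\liminf s_n(c_n)\ge\alpha_{\rm loc}$.*

**COROLLARY 3.2.** *Under the same conditions, if some pointwise consistent critical values have asymptotic size $\alpha$, then so has $\widehat c_n$.*

*Remark 3.1.* The rule does not repair local failures. For the larger of two independent means and $\rho(t)=-t$ one has $\alpha_{\rm loc}>\alpha$. For convex $\varphi$ and $\rho(t)=t$, uniform validity does not require an adaptive choice; compare Hong and Li (2018). The gain appears for two-sided sets, as the next result shows.

**THEOREM 3.3.** *Consider Example 3.1 with $\mathcal S=\{\sigma^2I:\sigma_0\le\sigma\le\sigma_1\}$, where $0<\sigma_0\le1\le\sigma_1$, and the rule (1.1). Let $c_{n,m}$ be the bootstrap critical value for a deterministic sequence $1\le m=m(n)\le n$.*

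*(a) Let $k\ge2$, $\varphi(\mu)=\max_j\mu_j$ and $\rho(t)=|t|$. Then $s_n(\widehat c_n)\to\alpha$, whereas $\limsup s_n(c_{n,m})>\alpha$ for every $m(n)$. If $\alpha=0.05$ and $m/n\to0$, this upper limit exceeds $0.076$.*

*(b) Let $\varphi(\mu)=(|\mu_1|,\dots,|\mu_k|)$ and let $\rho$ be the Euclidean norm. Then $s_n(\widehat c_n)\to\alpha$, whereas $\limsup s_n(c_{n,m})\ge1-C/k$ for every $m(n)$, with $C$ depending only on $\alpha$.*

Part (a) uses the fact that equal means are least favorable for symmetric intervals, which goes back to Saxena and Tong (1969). Part (b) shows that the gain in size can be almost $1-\alpha$.

Finally we locate the point where the rule switches. Consider two independent samples $X_{ij}=\mu_j+\varepsilon_{ij}$, $i\le n$, $j=1,2$. The errors are i.i.d. with a fixed nonlattice law satisfying

$$E\varepsilon=0,\qquad E\varepsilon^2=1,\qquad \kappa_3=E\varepsilon^3\ne0,\qquad E\varepsilon^4<\infty .$$

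Let $\varphi(\mu)=\max(\mu_1,\mu_2)$, and resample the two samples separately. Let $M_n$ consist of all even integers between $\min M_n\le n^{1/3}$ and $n$. Put

$$\delta=|\overline X_1-\overline X_2|,\qquad t^2=n\delta^2/2,\qquad b_n=\log n-5\log\log n .$$

**THEOREM 3.4.** *In this model, for every $\epsilon>0$ there is $K$ such that, for all large $n$ and all $\mu\in R^2$, the following holds for the rule (1.1) with probability at least $1-\epsilon$:*

*(i) if $t^2\ge b_n+K$, then $m^*\ge n/K$;*

*(ii) if $t^2\le b_n-K$, then $K^{-1}\le m^*\delta\le K$.*

In case (i) we have $(m^*)^{1/2}\delta\to\infty$, and $\widehat L_{m^*}$ is close to the regular limit $\Phi$. In case (ii) $m^*$ is of order $n^{1/2}/t$, and $\widehat L_{m^*}$ is close to the limit $\Phi^2$ for equal means. To first order, the rule therefore decides between the models $\mu_1=\mu_2$ and $\mu_1\neq\mu_2$ by comparing $t^2$ with $\log n$, as does the criterion of Schwarz (1978).

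## 4. Proofs

The upper bounds use the subsequence method of Andrews and Guggenberger (2010), together with the following deterministic lemma.

**LEMMA 4.1.** *Let $r>0$ and $v_n\in[0,\infty)^p$. Let $F_{n,l}$, $\min M_n/2\le l\le\max M_n$, be d.f.s such that $d(F_{n,l_n},L(y))\to0$ along every subsequence on which $l_n^rv_n\to y$. Suppose that $m_n\in M_n$ and $m_n^rv_n\to g$.*

*If $m_n$ minimizes $d(F_{n,m},F_{n,m/2})$, then $L(g)=L(2^{-r}g)$. If $m_n$ minimizes $\max_{m/2\le l\le m}d(F_{n,m},F_{n,l})$, then $L(g)=L(s^rg)$ for all $s\in[1/2,1]$.*

*Proof.* For each $j$, the integers $m$ with $K^{-1}\le m^rv_{n,j}\le K$ meet at most $2+(2/r)\log_2K$ dyadic intervals. Hence, if $K_n\to\infty$ slowly enough, there are $m_n'\in M_n$ for which every coordinate of $(m_n')^rv_n$ lies outside $[K_n^{-1},K_n]$.

Along a subsequence, $(m_n')^rv_n\to y\in\{0,\infty\}^p$. Then $l_n^rv_n\to y$ for all $l_n\in[m_n'/2,m_n']$, so both criteria tend to zero at $m_n'$. By minimality, the criterion in use tends to zero at $m_n$. Now compare $F_{n,m_n}$ with $F_{n,\lceil sm_n\rceil}$ and pass to the limit. ∎

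*Proof of Theorem 2.1.* The variable $\widehat L_l(x)$ is a $U$-statistic of degree $l$ with kernel in $[0,1]$. By Hoeffding (1963), it deviates from $L_l(P;x)$ by more than $\epsilon$ with probability at most $2\exp(-2\lfloor n/l\rfloor\epsilon^2)$. The same holds for left limits. Apply this at $O(1/\epsilon)$ quantiles of $L_l(P)$, and sum over $l\le\max M_n=o(n/\log n)$. We obtain $\epsilon_n\to0$ such that the event

$$\Omega_n=\Big\{\max_{l\le\max M_n}d\big(\widehat L_l,L_l(P)\big)\le\epsilon_n\Big\}$$

has probability tending to one, uniformly in $P$.

For the upper bound it suffices to consider $P_n$ with $n^r\gamma(P_n)\to h$ and $\eta(P_n)\to e$. Let $c_*$ be the least of the finitely many numbers $c(g,e)$ with $(g,h)\in G^\circ$. Take any outcomes $\omega_n\in\Omega_n$, and a subsequence along which $(m^*)^r\gamma(P_n)\to g$.

By (A) and Pólya's theorem, Lemma 4.1 applies with $v_n=\gamma(P_n)$. By (B), $\widehat L_{m^*}\to L(g^\circ,e)$. Since $m^*\le n$, $g_j=\infty$ implies $h_j=\infty$. Therefore $(g^\circ,h)\in G^\circ$ and $\widehat c_n(\omega_n)\to c(g^\circ,e)\ge c_*$. It follows that $\liminf_n\inf_{\Omega_n}\widehat c_n\ge c_*$, and so

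$$\limsup P_n(T_n>\widehat c_n)\le1-L(h,e;c_*)\le\alpha(G^\circ).$$

For the lower bound fix $(g,h)\in G^\circ$ and $e\in E$. Choose $P_n$ with $\eta(P_n)=e$ and

$$\gamma_j(P_n)=\begin{cases}1,&g_j=\infty,\\ n^{-r}\min\{h_j,(n/\max M_n)^{r/2}\},&g_j=0 .\end{cases}$$

Then $n^r\gamma(P_n)\to h$, while $m_n^r\gamma(P_n)\to g$ for all $m_n\in M_n$. However $m$ is selected from $M_n$, the critical value tends in probability to $c(g,e)$. The error probability thus tends to $1-L(h,e;c(g,e))$. ∎

For Section 3 we need some notation. Each coordinate of $\varphi$ is a difference of two maxima of affine functions. Thus we may write

$$\varphi(x)=\sum_bw_b\max_{j\in I_b}\ell_j(x),$$

where $w_b\in R^{k'}$, the blocks $I_b$ partition $\{1,\dots,p\}$, and $\ell_j$ is affine with gradient $a_j$. Define the gaps and the active set by

$$\gamma_j(x)=\max_{i\in I_b}\ell_i(x)-\ell_j(x)\quad(j\in I_b),\qquad J(x)=\{j:\gamma_j(x)=0\}.$$

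For $y\in[0,\infty]^p$ with a zero in each block, put

$$\psi_y(z)=\sum_bw_b\max_{j\in I_b}(a_j\cdot z-y_j).$$

This is jointly continuous in $(y,z)$, and for $s>0$

$$s\big(\varphi(x+z/s)-\varphi(x)\big)=\psi_{s\gamma(x)}(z),\qquad\psi_{sy}(z)=s\,\psi_y(z/s).\tag{4.1}$$

The derivative $\varphi'_x$ depends only on $J=J(x)$. It equals $\varphi'_J(z)=\sum_bw_b\max_{j\in J\cap I_b}a_j\cdot z$. We call $y$ *attainable* if $t_n\gamma(x_n)\to y$ for some $x_n\in R^k$ and $t_n\to\infty$.

**LEMMA 4.2.** *Suppose that $t_n\to\infty$ and $t_n\gamma(x_n)\to y$.*

*(a) Let the points $x_n^\circ$ have a common active set $J\supset\{j:y_j<\infty\}$, and put $u_n=t_n(x_n-x_n^\circ)$. Then $\varphi'_J(z+u_n)-\varphi'_J(u_n)\to\psi_y(z)$ for every $z$.*

*(b) The set $J=\{j:y_j<\infty\}$ is the active set of some point. Moreover, $\psi_{y^\circ}=\varphi'_J$, and $\psi_y(z)=\varphi'_J(z+u)-\varphi'_J(u)$ for some $u\in R^k$.*

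*Proof.* (a) For $j\in J\cap I_b$ the value $\ell_j(x_n^\circ)$ does not depend on $j$. Hence neither does $a_j\cdot u_n+t_n\gamma_j(x_n)$. The contribution of block $b$ is therefore $w_b$ times

$$\max_{j\in J\cap I_b}\big(a_j\cdot z-t_n\gamma_j(x_n)\big)+\min_{j\in J\cap I_b}t_n\gamma_j(x_n).$$

The vector $y$ is infinite off $J$ and has a zero in each block. So this expression tends to $\max_{j\in I_b}(a_j\cdot z-y_j)$.

(b) The set $F=\{x:\gamma_j(x)=0\text{ for all }j\in J\}$ is defined by the linear inequalities $\ell_i\le\ell_j$, where $j\in J$ and $i$ is in the block of $j$. The point $x_n$ violates them by $O(1/t_n)$. By Farkas' lemma, a finite linear system which can be solved with arbitrarily small error is solvable, so $F\ne\emptyset$.

Hoffman's (1952) theorem bounds the distance to the solution set of a solvable linear system by a constant times the largest violation. It yields $x_n^\circ\in F$ with $|x_n-x_n^\circ|=O(1/t_n)$. Since $\gamma$ is Lipschitz, $t_n\gamma_j(x_n^\circ)\to\infty$ for $j\notin J$. Thus $J(x_n^\circ)=J$ for large $n$, and $\psi_{y^\circ}=\varphi'_J$ by definition. The vectors $u_n$ in (a) are bounded, and any limit point $u$ has the required property. ∎

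By part (b), for attainable $y$ the affine pieces of $\psi_y$ have linear parts that occur in $\varphi$. By (F), both $\psi_y(Z)$ and $\rho(\psi_y(Z))$ then have continuous d.f.s. The support of $\rho(\psi_y(Z))$ is an interval, so its $(1-\alpha)$-quantile is unique. Let $L(y)$ denote the d.f. of $\psi_y(Z)$.

**LEMMA 4.3.** *Let $g$ be attainable. Then $L(g)=L(g^\circ)$ in each of the following cases:*

*(a) each coordinate of $\varphi$ is convex or concave, and $L(g)=L(2^{-1/2}g)$;*

*(b) $L(sg)=L(g)$ for all $s\in[2^{-1/2},1]$.*

*Proof.* (a) By (4.1), each coordinate $f$ of $\psi_g$ is convex or concave, and $f(0)=0$. Hence $f(z)-2^{-1/2}f(2^{1/2}z)$ has constant sign. This difference is a coordinate of $\psi_g-\psi_{g/\sqrt2}$, so it has mean zero at $z=Z$. Being continuous, it vanishes identically. Thus $\psi_g=\psi_{g/\sqrt2}$. Iterating with (4.1) gives $\psi_g=\psi_{2^{-i/2}g}\to\psi_{g^\circ}$ as $i\to\infty$.

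(b) By Lemma 4.2(b) and (4.1), $\psi_{sg}(z)=\varphi'_J(z+su)-s\varphi'_J(u)$. The characteristic function of $L(sg)$ at $\xi$ is therefore

$$e^{-is\xi\cdot\varphi'_J(u)}\,E\exp\Big\{i\xi\cdot\varphi'_J(Z)+s\,u\cdot\Sigma^{-1}Z-\tfrac12s^2u\cdot\Sigma^{-1}u\Big\}.$$

This is an entire function of $s$ which is constant on an interval. Hence it equals its value at $s=0$, the characteristic function of $L(g^\circ)$. ∎

*Proof of Theorem 3.1.* We begin with (iii). Take $P$ and $P_n$ from (R). By contiguity, $c_n\to c(\mu,\Sigma)$ in $P_n$-probability. By (N), $T_n$ converges in law under $P_n$ to $\varphi'_\mu(Z+u)-\varphi'_\mu(u)$. The error probability therefore tends to the expression in the definition of $\alpha_{\rm loc}$. Taking the supremum proves (iii).

Next let $P_n\in\mathcal P$ and $\mu_n=\mu(P_n)$, and suppose that $\Sigma(P_n)\to\Sigma$ and $n^{1/2}\gamma(\mu_n)\to h$. By (4.1) and (N), $T_n$ converges in law to $\psi_h(Z)$. Put

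$$c_*=\min\big\{c(x,\Sigma):\ J(x)\supset\{j:h_j<\infty\}\big\}.$$

This set of numbers is finite, and it is nonempty by Lemma 4.2(b). Let the minimum be attained at $x$. Lemma 4.2(a), with $x_n=\mu_n$ and $x_n^\circ=x$, and Fatou's lemma give

$$P\big(\rho(\psi_h(Z))>c_*\big)\le\liminf_nP\Big(\rho\big(\varphi'_x(Z+u_n)-\varphi'_x(u_n)\big)>c(x,\Sigma)\Big)\le\alpha_{\rm loc}.\tag{4.2}$$

Fix $K$. Let $\Omega_n$ be the event that $n^{1/2}|\widehat\mu_n-\mu_n|\le K$ and the maximum in (N) is at most $\epsilon_n$. If $\epsilon_n\to0$ slowly enough, then $\limsup P_n(\Omega_n^c)\le P(|Z|\ge K)$.

Take any $\omega_n\in\Omega_n$ and put $v_n=\gamma(\widehat\mu_n(\omega_n))$. By (4.1), $\widehat L_l$ is the d.f. of the image of $N_l$ under $\psi_{\sqrt l\,v_n}$. If $l_n^{1/2}v_n\to y$, then $y$ is attainable, and $\widehat L_{l_n}\to L(y)$ weakly by the continuous mapping theorem. The convergence is uniform because $L(y)$ is continuous. So Lemma 4.1 applies with $r=1/2$.

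Pass to a subsequence along which $(m^*)^{1/2}v_n\to g$. Lemmas 4.1, 4.3 and 4.2(b) show that $\widehat L_{m^*}$ tends to the d.f. of $\varphi'_{x^\circ}(Z)$, where $J(x^\circ)=\{j:g_j<\infty\}$. Hence $\widehat c_n(\omega_n)\to c(x^\circ,\Sigma)$. Since $m^*\le n$ and $\gamma$ is Lipschitz,

$$(m^*)^{1/2}v_{n,j}\le n^{1/2}\gamma_j(\mu_n)+CK .$$

Thus $h_j<\infty$ implies $j\in J(x^\circ)$, and consequently $c(x^\circ,\Sigma)\ge c_*$. We have shown that $\liminf_n\inf_{\Omega_n}\widehat c_n\ge c_*$. Letting $K\to\infty$ and using (4.2), we obtain

$$\limsup P_n\big(\rho(T_n)>\widehat c_n\big)\le\alpha_{\rm loc}.$$

Every sequence in $\mathcal P$ has a subsequence of the kind considered. Hence $\limsup s_n(\widehat c_n)\le\alpha_{\rm loc}$.

If $P_n=P$ is fixed, then $h_j=0$ for $j\in J(\mu)$. For $j\notin J(\mu)$ the numbers $v_{n,j}$ stay away from zero, and $g_j=\infty$ because $\min M_n\to\infty$. So $J(x^\circ)=J(\mu)$ in the argument above. This proves (i). The lower bound in (ii) now follows from (iii). ∎

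*Proof of Theorem 3.3 and of (1.2).* (a) We may take $\sigma=1$. If exactly $l$ means are maximal, the local limit is $\max_{j\le l}(Z_j-h_j)$, where $h_j\ge0$ and $\min_jh_j=0$. For $c>0$, its absolute value is at most $c$ with probability

$$H(c,h)=\prod_{j\le l}\Phi(h_j+c)-\prod_{j\le l}\Phi(h_j-c).$$

The derivative in $h_j$ has the form $\Phi'(h_j-c)(Ae^{-2ch_j}-B)$, where $A,B>0$ do not depend on $h_j$. Thus $H$ is smallest at $h_j=0$ or at $h_j=\infty$. Put $a=\Phi(c)$ and $b=1-a$. Then

$$(a^i-b^i)-(a^{i+1}-b^{i+1})=ab(a^{i-1}-b^{i-1})\ge0\qquad(i\ge1).$$

Keeping one zero coordinate fixed, we conclude that

$$H(c,h)\ge\min_{1\le i\le l}(a^i-b^i)=a^l-b^l=H(c,0).$$

Hence $\alpha_{\rm loc}=\alpha$, and Theorem 3.1 gives the first assertion.

For $l=2$ and $h=(0,y)$, the values of $H$ at $y=0$ and $y=\infty$ both equal $2\Phi(c)-1$. The derivative in $y$ is first positive and then negative. This proves (1.2).

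Now let $m$ be deterministic. Passing to a subsequence, assume that $m/n\to\lambda\in[0,1]$ and that $m$ is constant or tends to infinity. Take normal data with identity covariance. The laws $N_m$ do not depend on $\mu$, and they tend to $N(0,I)$ in probability in both cases. Put $\mu_1=0$ and $\mu_j=-n$ for $j\ge3$.

If $\lambda=0$, take $\mu_2=-y/\sqrt m$ with $0<y<\infty$. Then $T_n$ converges in law to $Z_1$, and $c_{n,m}\to c(y)$ in probability. The error probability tends to $2\Phi(-c(y))>\alpha$. For $y=0.9$ we have $H(1.77,(0,y))=0.9506\ldots$. So for $\alpha=0.05$ we get $c(y)<1.77$, and $2\Phi(-1.77)>0.076$.

If $\lambda>0$, take $\mu_2=0$. Then $(T_n,c_{n,m})$ converges in law to

$$\big(\max(Z_1,Z_2),\ c(\lambda^{1/2}|Z_1-Z_2|)\big).$$

The second coordinate is almost surely smaller than $c(0)$. With positive probability, $|\max(Z_1,Z_2)|$ lies strictly between these two numbers. The lower limit of the error probability therefore exceeds $\alpha$.

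(b) The coordinates of $\varphi'_\mu(z)$ are $\pm z_j$ or $|z_j|$. Thus

$$|\varphi'_\mu(Z+u)-\varphi'_\mu(u)|\le|Z|=|\varphi'_\mu(Z)|,$$

and $\alpha_{\rm loc}=\alpha$.

For deterministic $m$, use normal data and subsequences as in (a), with all $k$ means equal to some $\mu_n\ge0$. Suppose that $m^{1/2}\mu_n\to g<\infty$ and $n^{1/2}\mu_n\to h$. Write $f_y(z)=(|z+y|-y)^2$ and $f_\infty(z)=z^2$, so that $f_y(z)\le z^2$. In the limit, $|T_n|^2$ becomes $\sum_jf_h(Z_j)$. The number $c_{n,m}^2$ becomes the conditional quantile, given $Z$, of

$$\sum_jf_{Y_j}(Z_j'),\qquad Y_j=|g+\lambda^{1/2}Z_j|,$$

where $Z'$ is an independent copy of $Z$.

The function $v(y)=Ef_y(Z_1)$ is continuous on $[0,\infty]$. It equals $1$ at the endpoints and is smaller in between. For $\lambda<\lambda_0$ choose $\mu_n=m^{-1/2}$, so that $g=1$ and $h=\lambda^{-1/2}$. For $\lambda\ge\lambda_0$ choose $\mu_n=0$. If $\lambda_0$ is a sufficiently small absolute constant, then in both cases

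$$v(h)-Ev(Y_1)\ge\kappa$$

for an absolute constant $\kappa>0$.

Both sums have i.i.d. terms with second moment at most $3$. By Chebyshev's inequality, each is within $\kappa k/3$ of its mean, except with probability $O(1/k)$. By Markov's inequality, the conditional quantile is at most $k(Ev(Y_1)+\kappa/3)$, except with probability $O(1/(\alpha k))$. Outside these exceptional events the first sum exceeds the quantile. ∎

*Proof of Theorem 3.4.* We first reduce $\widehat\Delta_m$ to a deterministic function. Let $F_{j,m}$ be the conditional d.f. of $m^{1/2}(\overline X^*_{j}-\overline X_j)$, which does not depend on $\mu$. Let $\widehat\sigma_j^2$ be the sample variances, and put $Q(x)=\kappa_3(1-x^2)\Phi'(x)/6$. Almost surely, uniformly in $x$ and in $\min M_n/2\le m\le n$,

$$F_{j,m}(x)=\Phi(x/\widehat\sigma_j)+m^{-1/2}Q(x)+o(m^{-1/2}).\tag{4.3}$$

This is Esseen's expansion (Feller 1971, Section XVI.4), applied to the centered empirical laws as in Singh (1981). Its proof is uniform in $m$ and $n$ for two reasons. The empirical fourth moments are bounded and the third moments converge, which controls the characteristic functions near zero. On compact sets not containing zero, these functions converge uniformly to that of the nonlattice error law, so their moduli are eventually bounded away from one.

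Write $g=g_m=m^{1/2}\delta$. If, say, the first sample has the larger mean, then $\widehat L_m(x)=F_{1,m}(x)F_{2,m}(x+g)$. Define

$$A(x,g)=\Phi(x)\big[\Phi(x+g)-\Phi(x+g/\sqrt2)\big],$$

$$B(x,g)=V(x,g)-\sqrt2\,V(x,g/\sqrt2),\qquad V(x,g)=Q(x)\Phi(x+g)+\Phi(x)Q(x+g),$$

$$\Delta(m,g)=\sup_x|A(x,g)+m^{-1/2}B(x,g)| .$$

We have $\widehat\sigma_j-1=O_P(n^{-1/2})$. Also, by the central limit theorem, $t$ is bounded away from zero in probability, uniformly in $\mu$. Hence there are constants $t_0,C_1>0$ and $\epsilon_n\to0$ such that, for large $n$, with probability at least $1-\epsilon$,

$$t\ge t_0,\qquad|\widehat\Delta_m-\Delta(m,g_m)|\le\epsilon_nm^{-1/2}+C_1n^{-1/2}\quad\text{for all }m\in M_n .\tag{4.4}$$

We work on this event. Constants below may depend on $\epsilon$ and the error law, but not on $K$ or $\mu$.

Let $D(g)=\sup_xA(x,g)$. Then

$$D(g)\asymp g\quad(g\le1),\qquad D(g)\asymp g^{-2}e^{-g^2/8}\quad(g\ge1).\tag{4.5}$$

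The first relation is immediate. For the second, put $g'=g/\sqrt2$. By the log-concavity of $\Phi$,

$$A(x,g)\le\Phi(x)\Phi(-x-g')\le\Phi(-g'/2)^2 ,$$

and the choice $x=-g'/2$ attains this bound up to a constant factor.

We claim that, for all large $m$ and all $g\ge0$,

$$\Delta(m,g)\asymp D(g)+m^{-1/2}.\tag{4.6}$$

Since $B$ is bounded, $|\Delta(m,g)-D(g)|\le Cm^{-1/2}$. So it suffices to exclude sequences with $m\to\infty$ and $m^{1/2}\Delta(m,g)\to0$. For such a sequence $D(g)=O(m^{-1/2})$. Along a subsequence, either $g\to\infty$ or $m^{1/2}g\to a<\infty$.

In the first case, $A(0,g)\le e^{-g^2/4}=o(D(g))$, while $B(0,g)\to(1-\sqrt2)Q(0)\ne0$. This is a contradiction. In the second case,

$$m^{1/2}A(x,g)+B(x,g)\to\Phi(x)\big[(1-2^{-1/2})\,a\,\Phi'(x)+2(1-\sqrt2)Q(x)\big].$$

The limit vanishes at $x=1$ only if $a=0$, and then it does not vanish at $x=0$. This proves (4.6).

Combining (4.4) and (4.6), we have for large $n$ and all $m\in M_n$

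$$c\big(D(g_m)+m^{-1/2}\big)-C_1n^{-1/2}\le\widehat\Delta_m\le C\big(D(g_m)+m^{-1/2}\big).\tag{4.7}$$

Let $N=\max M_n\ge n-1$ and $\tau=g_N^2/2=Nt^2/n$. If $g_N\ge1$, then (4.5) gives

$$\frac{D(g_N)}{\delta^{1/2}}\asymp\exp\Big\{-\frac{\tau+5\log\tau-\log n}4\Big\}.\tag{4.8}$$

(i) Suppose that $t^2\ge b_n+K$. By (4.8), $D(g_N)\le Ce^{-K/4}\delta^{1/2}$. Let $m\le n/K$, with $K$ large. If $g_m\le1$, then

$$D(g_m)+m^{-1/2}\ge c\,(m^{1/2}\delta+m^{-1/2})\ge2c\,\delta^{1/2}.$$

If $g_m>1$, then $g_m\le g_N/2$, and $D(g_m)/D(g_N)\to\infty$ uniformly by (4.5). In both cases, for large $n$,

$$D(g_m)+m^{-1/2}\ge\max\big\{c\,e^{K/4}D(g_N),\ K^{1/2}n^{-1/2}\big\}.$$

For large $K$, (4.7) now gives $\widehat\Delta_m>\widehat\Delta_N$. Hence $m^*>n/K$.

(ii) Suppose that $t_0^2\le t^2\le b_n-K$. For large $n$ an even integer nearest to $1/\delta$ belongs to $M_n$, and at that integer $\widehat\Delta_m\le C\delta^{1/2}$. Since $n^{-1/2}=o(\delta^{1/2})$, (4.7) yields

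$$D(g_{m^*})+(m^*)^{-1/2}\le C\delta^{1/2}.\tag{4.9}$$

If $g_{m^*}\ge1$, then (4.5) and (4.8) give $D(g_{m^*})\ge cD(g_N)\ge c'e^{K/4}\delta^{1/2}$. This contradicts (4.9) for large $K$. So $g_{m^*}<1$, and (4.9) becomes

$$(m^*\delta)^{1/2}+(m^*\delta)^{-1/2}\le C .$$

Enlarging $K$ if necessary completes the proof. ∎
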